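# How Many Labels Should an AI-Generated Measurement Have? Minimax Rates for Weak Shadow Variable Bounds with Continuous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When ratings are missing not at random, an AI-generated measurement can serve as a weak shadow variable and bound the mean through linear programs. Chen, Simchi-Levi, and Xiong (2026) estimate these bounds at the root-$n$ rate when the covariates are discrete. We determine how far this rate extends to continuous covariates. The answer depends on the number $k$ of measurement labels and the number $M$ of outcome levels. Consider any generic smooth model whose measurement matrix loses rank at some covariate value. The local minimax rate for the sharp bounds is polynomially slower than $n^{-1/2}$ if $k=M$, equals $\sqrt{\log n/n}$ if $|k-M|=1$, and equals $n^{-1/2}$ if $|k-M|\ge2$. For $k=M$ we find the exact exponent, which is $1/3$ when only the measurement mechanism is smooth. The slow rates persist even if the respondents' distribution is known. Thus the outcome's own scale gives the worst rate, and one additional generic yes/no question restores root-$n$ estimation.

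**Keywords:** partial identification; missing not at random; shadow variables; minimax lower bounds; linear programming

## 1. Introduction

Service platforms observe ratings only from customers who choose to respond, but they usually hold a transcript of every interaction. Chen et al. (2026) propose having a language model turn each transcript into a label. If this label is independent of the response decision given the rating and the covariates, it is a *weak shadow variable*. Sharp bounds on the mean rating then follow from solving two linear programs (LPs) at each covariate value and averaging.

Their estimation theory concerns finitely many covariate strata. It relies on a finite radius that contains optimal primal and dual solutions. For continuous covariates they give a moment formulation, but no rate for the averaged bounds. This case matters because conditioning on rich covariates is what makes the exclusion restriction credible.

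A distinctive feature of their framework is that the analyst chooses the number of labels by writing the prompt. The natural choice is the scale of the rating itself, and nine of their twelve prompt families use it. In this paper, we show that this choice gives the slowest rate.

The reason is geometric. The measurement is described by a $k\times M$ matrix that varies with the covariates, and the LP's dual solution can diverge where this matrix loses rank. Rank-deficient matrices have codimension $|k-M|+1$. The inverse squared distance to such a set is integrable only when the codimension is at least three. For a five-point outcome, we obtain the following rates when rank is lost somewhere. Here $t$ is the smoothness of the joint law of outcome and response given the covariates.

| Number of labels | Identified set | Local minimax rate for its endpoints |
|---|---|---|
| 2 or 3 | interval | $n^{-1/2}$ |
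| 4 | interval | $\sqrt{\log n/n}$ |
| 5 | point | $n^{-(t+1)/(2t+3)}$ |
| 6 | point | $\sqrt{\log n/n}$ |
| 7 or more | point | $n^{-1/2}$ |

### 1.1. Main Contributions

We make three contributions.

First, we prove lower bounds for all estimators and all uniformly valid confidence bounds. They hold in every neighborhood of every generic model with rank loss, and rank loss survives small changes in the model.

Second, we construct estimators that attain these bounds for every pair $(k,M)$, including the logarithmic factor. The constraint matrix and its singular set are both unknown. We derive the required margin conditions for almost every constant perturbation of any sufficiently smooth measurement.

Third, we find the exact orders of two population quantities in the framework of Chen et al. (2026). Their localized program with radius $K$ has bias of order $K^{-(|k-M|+1)}$. Their sensitivity interval widens at order $\rho\log(1/\rho)$ when $k=M$ and at order $\rho$ otherwise.

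### 1.2. Related Work

Our work builds on the shadow variable literature (d'Haultfoeuille 2010, Miao and Tchetgen Tchetgen 2016). Under point identification, regular root-$n$ estimation is tied to a square-integrable representer (Severini and Tripathi 2012, Li et al. 2023), which here is the LP's dual solution. We determine when this solution is generically square integrable and find the optimal rate when it is not. Bücker (2026) studies a shadow variable whose overall relevance tends to zero. Our measurement is fixed and loses rank only on a null set.

The closest results on averaged LPs are those of Ben-Michael (2025) and Khandamiryan and Semenova (2026). Both obtain root-$n$ inference under margin conditions, and the latter observe that continuous covariates generically remove ties. Both take the constraint matrix to be known and constant. Our estimator for $k<M$ extends their primal-dual correction to an estimated matrix that varies with the covariates. Our lower bound shows that their root-$n$ conclusion can fail once the matrix varies, even if it is known.

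The square case has a close precedent in panel data. Random coefficient models can be regular with more periods than coefficients (Chamberlain 1992) but are irregular when the two numbers agree (Graham and Powell 2012). We borrow trimming from Graham and Powell, and polynomial correction of the trimming bias from Sasaki and Ura (2021); see also Chen, Jin, and Ren (2026). In those models the matrix is observed for each unit and the target is point identified. Khan and Tamer (2010) and Chen and Gao (2025) study other irregular parameters associated with thin sets. A similar singularity at nearly square matrices drives double descent in regression (Belkin et al. 2020). To our knowledge, the matching rates below are new, as is the logarithmic loss on the partially identified side.

Section 2 describes the model. Sections 3 and 4 give the lower and upper bounds, Section 5 gives examples, and Section 6 concludes. All proofs are in the appendix.

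## 2. Problem Setup

We observe $n$ independent copies of $O=(X,F,R,RY)$. The outcome is $Y\in[M]$, the measurement is $F\in[k]$, the response indicator is $R\in\{0,1\}$, and $X\in[0,1]^d$. We take $k,M\ge2$ and maintain the exclusion restriction $F\perp R\mid Y,X$. A *model* is a triple $\eta=(P,a,q)$, where

$$P_x(f,y)=\Pr(F=f\mid Y=y,X=x),$$

$$a_x(y)=\Pr(R=1,Y=y\mid X=x),\qquad q_x(y)=\Pr(R=0,Y=y\mid X=x).$$

The data identify $A_x=P_x\operatorname{diag}(a_x)$ and $\beta_x=P_xq_x$. Let $\mathbf y=(1,\dots,M)^\top$ and

$$V(P,\beta)=\min\{\mathbf y^\top r:Pr=\beta,\ r\ge0\}=\max\{\beta^\top\lambda:P^\top\lambda\le\mathbf y\}.\tag{1}$$

This is the program of Chen et al. (2026), with their nonresponse odds $w(y)$ replaced by $r(y)=a_x(y)w(y)$. By their Theorem 1, the sharp lower bound on $\mathbb E[Y]$ is

$$\theta_{\min}=\mathbb E[\theta(X)],\qquad \theta(x)=\mathbf y^\top a_x+V(P_x,\beta_x).$$

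All our results carry over to the upper bound on replacing $Y$ by $M+1-Y$.

For $u>0$, let $C^u$ be the Hölder space of functions whose derivatives of order $\lceil u\rceil-1$ are Hölder with exponent $u+1-\lceil u\rceil$. Let $C^0$ denote the bounded measurable functions with the supremum norm. The term "$C^1$-close" refers to uniform closeness of functions and their first derivatives.

**Assumption 1.** The density $p$ of $X$ is known, bounded, and bounded away from zero. The entries of $P,a,q$ are bounded away from zero. We have $P\in C^s$ with $s>d$, and $(a,q)\in C^t$ with $0\le t\le s$. If $k<M$, then also $t>d$.

For $k\ge M$, the choice $t=0$ imposes only overlap on the response mechanism. Knowing $p$ strengthens the lower bounds, and our estimators use $p$ only when $k=M$ and $t>0$.

We measure risk over the neighborhood

$$\mathcal N_\delta=\{\text{models }\eta:\ \|P-P^0\|_{C^s}\le\delta,\ \|(a,q)-(a^0,q^0)\|_{C^t}\le\delta\}$$

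of a fixed model $\eta^0$ satisfying Assumption 1. Constants $c,C$ may depend on $\eta^0,p,s,t,\delta$. We write $\sigma(T)$ for the $\min(j,l)$-th singular value of a $j\times l$ matrix $T$, and set

$$\gamma=|k-M|+1.$$

### 2.1. Generic Models

Call a continuously differentiable matrix field $T$ on the cube *transversal* if, at every $x$ where $T(x)$ lacks full rank, the linear map

$$\xi\mapsto U^\top(\partial_\xi T(x))N$$

is onto. Here the columns of $U$ and $N$ are bases of the left and right null spaces of $T(x)$. The direction $\xi$ ranges over vectors parallel to the smallest face containing $x$, which means all of $\mathbb R^d$ at an interior point.

**Definition 1.** Let $\bar P$ be $P$ with the row $\mathbf y^\top$ appended. A model is *generic* if the following fields are transversal:

- $P$ and $\bar P$;
- when $k<M$, every $k\times k$ submatrix of $[P,\beta]$ and every $(k+1)\times(k+1)$ submatrix of $\bar P$.

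A model is *singular* if $P_x$ lacks full rank for some $x$.

**Proposition 1.**

*(a) Let $(P,a,q)$ satisfy Assumption 1. Then $(P+\Delta,a,q)$ is generic for Lebesgue-almost every small constant matrix $\Delta$ with zero column sums.*

*(b) Generic singular models exist if and only if $d\ge\gamma$. Every model whose measurement matrix is sufficiently $C^1$-close to that of a generic singular model is singular.*

Thus an arbitrarily small random perturbation makes any model generic, whereas a generic singularity cannot be perturbed away.

## 3. Limits of Estimation and Inference

For a generic model $\eta^0$, define

$$r_n=\begin{cases}n^{-(t+1)/(2t+3)}&\text{if }\eta^0\text{ is singular and }k=M,\\[2pt] \sqrt{\log n/n}&\text{if }\eta^0\text{ is singular and }|k-M|=1,\\[2pt] n^{-1/2}&\text{otherwise.}\end{cases}\tag{2}$$

### 3.1. The Lower Bound

**Theorem 1.** *Let $\eta^0$ be generic, $\delta>0$, and $\alpha\in(0,1/2)$. There is $c>0$ such that the following hold for all large $n$.*

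*(a) Every estimator $\hat\theta$ satisfies*

$$\sup_{\eta\in\mathcal N_\delta}\Pr\nolimits_\eta\big(|\hat\theta-\theta_{\min}(\eta)|\ge cr_n\big)\ge(1-\alpha)/2.$$

*(b) Every lower confidence bound $\hat L$ for $\theta_{\min}$ with coverage at least $1-\alpha$ throughout $\mathcal N_\delta$ satisfies*

$$\Pr\nolimits_{\eta^0}\big(\hat L\le\theta_{\min}(\eta^0)-cr_n\big)\ge1-2\alpha.$$

*In the first two cases of (2), both conclusions hold even if $A_x$ is known for every $x$.*

Part (b) shows that the cost is incurred at $\eta^0$ itself. A uniformly valid confidence region for the identified set must extend beyond that set by order $r_n$.

The proof moves the missing outcomes in a direction that the measurement barely detects. When $k=M$, a perturbation on one thin slab suffices. When $|k-M|=1$, we combine perturbations at about $\log n$ distances from the singular set. For $k<M$, we must also ensure that the perturbation moves the sharp endpoint, which requires confining it to a suitable cone.

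### 3.2. Localization and Sensitivity Analysis

The same geometry governs two constructions of Chen et al. (2026). At a covariate value $x$, their localized penalized value is

$$B_K(x)=\mathbf y^\top a_x+\min_{0\le r\le Ka_x}\{\mathbf y^\top r+K\|P_xr-\beta_x\|_1\}.$$

Their sensitivity bound $\theta_{\min}^{(\rho)}$ replaces $P_xr=\beta_x$ by the requirement that $P'r=\beta_x$ for some column-stochastic $P'$ with $e^{-\rho}P_x\le P'\le e^\rho P_x$ entrywise.

**Proposition 2.** *In a generic singular model, as $K\to\infty$ and $\rho\to0$,*

$$\theta_{\min}-\mathbb E[B_K(X)]\asymp K^{-\gamma},\qquad \theta_{\min}-\theta^{(\rho)}_{\min}\asymp\begin{cases}\rho\log(1/\rho),&k=M,\\ \rho,&k\ne M.\end{cases}$$

Hence no finite radius is exact, even in the cases where root-$n$ estimation is possible. When $k=M$, the sensitivity curve also has infinite slope at zero.

## 4. Estimation and Inference at the Optimal Rate

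Both of our estimators use *partition regression*, which fits a least-squares polynomial on each cell of a grid of cubes with side $b$. Both discard covariate values where a pilot estimate $\tilde P$ is nearly rank deficient. They retain

$$G=\{x:\sigma(\tilde P_x)>c_1h\},$$

where $c_1$ is a small constant. We take $h\asymp n^{-1/(2t+3)}$, with $1/h$ an integer, in the first case of (2), and $h=n^{-1/4}$ otherwise. Final estimates are clipped to $[1,M]$.

### 4.1. At Least as Many Labels as Outcome Levels

Split the sample into three equal folds. On the first two, compute independent estimates $\tilde P$ and $\hat P$ by regressing $1\{F=f\}$ on $X$ among respondents with $Y=y$. Use degree $\lceil s\rceil-1$ and $b\asymp(r_n/\log n)^{1/s}$. Let $\hat\lambda_x=(\hat P_x^\top)^+\mathbf y$, where $+$ denotes the pseudoinverse. The estimator is the third-fold average of

$$\omega(X)\{RY+(1-R)\hat\lambda_X(F)\}.\tag{3}$$

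The weight is $\omega=1_G$, except in the first case of (2) with $t>0$. There we extrapolate into the discarded region. Partition $[0,1]^d$ into cubes $Q$ of side $h$, and set $\omega=(1+\ell_Q)1_G$ on $Q$. Here $\ell_Q$ is the polynomial of degree less than $t$ satisfying

$$\int_{Q\cap G}\ell_Q\varphi\,p=\int_{Q\setminus G}\varphi\,p\quad\text{for all polynomials }\varphi\text{ of degree less than }t.\tag{4}$$

If $G$ covers less than half of $Q$, set $\ell_Q=0$.

### 4.2. Fewer Labels than Outcome Levels

Split the sample in two. On the first half, estimate $(A,\beta)$ by partition regression with degree $\lceil t\rceil-1$ and $b\asymp(\log n/n)^{1/(2t+d)}$. Let $\kappa>0$ be a lower bound on all entries of models in $\mathcal N_\delta$. At each $x$, choose a valid triple $(\hat P,\hat a,\hat q)$ with entries at least $\kappa$ whose implied $(A,\beta)$ is nearest to this estimate. Put $\tilde P=\hat P$ and $\hat\beta=\hat P\hat q$.

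For $x\in G$, solve (1) at $(\hat P_x,\hat\beta_x)$. Let $\hat r_x$ and $\hat\lambda_x$ be the primal and dual solutions of an optimal basis. On the second half, average

$$\hat\psi(O)=1_G(X)\Big[RY+(1-R)\hat\lambda_X(F)+R\,\frac{\hat r_X(Y)}{\hat a_X(Y)}\{Y-\hat\lambda_X(F)\}\Big].\tag{5}$$

Then exchange the halves and average the two results. The last term in (5) corrects for estimation of the constraint matrix.

**Theorem 2.** *Let $\eta^0$ be generic, and let $\delta$ and $c_1$ be sufficiently small. The estimator (3) for $k\ge M$, and the estimator (5) for $k<M$, satisfy*

$$\sup_{\eta\in\mathcal N_\delta}\mathbb E_\eta(\hat\theta-\theta_{\min})^2\le Cr_n^2$$

*for all large $n$. Consequently,*

$$\inf_{\hat\theta}\sup_{\eta\in\mathcal N_\delta}\{\mathbb E_\eta(\hat\theta-\theta_{\min})^2\}^{1/2}\asymp r_n.$$

For coarse measurements, the estimator also permits standard inference.

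**Proposition 3.** *Let $\eta^0$ be generic and $k\le M-2$. Let $\psi$ be (5) evaluated at the true quantities and without trimming. Then $0<\operatorname{Var}\psi<\infty$ and, under $\eta^0$,*

$$\sqrt n(\hat\theta-\theta_{\min})\to_dN(0,\operatorname{Var}\psi).$$

*The sample variance of the values $\hat\psi(O_i)$ is consistent for $\operatorname{Var}\psi$.*

Wald intervals are therefore valid without subsampling, although the dual solutions may be unbounded.

### 4.3. Practical Guidance

Using $M-2$ or fewer labels gives the root-$n$ rate, but only for the endpoints of an interval. An analyst who wants the mean itself can instead add a yes/no question $F'$, provided the pair $(F,F')$ satisfies the exclusion restriction.

Write $P'_x(f,y)=\Pr(F=f,F'=1\mid Y=y,X=x)$. The measurement matrix of the pair stacks $P'$ on $P-P'$.

**Proposition 4.** *Let $k=M$, let $P$ be transversal, and let the model for $(F,F')$ satisfy Assumption 1. For almost every small constant $M\times M$ matrix $\Delta$, replacing $P'$ by $P'+\Delta$ gives a model in a neighborhood of which $\mathbb E[Y]$ is estimable with mean squared error $O(1/n)$.*

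The original measurement is held fixed here, so only the added question needs to be generic.

**Remark 1 (Accurate Measurements).** If $k=M$ and $P_x(y,y)>1/2$ for all $x$ and $y$, diagonal dominance rules out rank loss. The slow rate is thus specific to weak measurements. On the other hand, rank loss is unavoidable whenever $\det P_x$ takes both signs.

## 5. Examples

**Three labels for three outcome levels.** Let $u=(x_1-1/2)/25$ and

$$P_x=\begin{pmatrix}.50&.20&.05\\ .45&.45+u&.45\\ .05&.35-u&.50\end{pmatrix}.$$

At every $x$, the true rating is the most likely label, and the columns are strictly increasing in the likelihood ratio order. Since $\det P_x=0.45u$, the field is transversal, completeness holds almost everywhere, and the mean is point identified.

At $u=0$ the null vector is $(1,-3,2)^\top$, which is not orthogonal to $\mathbf y$. Hence $\bar P$ has full rank everywhere, and the model is generic and singular. With $t=0$, the minimax rate for the mean is $n^{-1/3}$.

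**Two labels for three outcome levels.** Let $d\ge2$, and let $\Pr(F=1\mid Y=y,X=x)$ equal

$$\tfrac12,\qquad \tfrac12+\tfrac14(x_1-\tfrac12),\qquad \tfrac12+\tfrac14(x_2-\tfrac12)$$

for $y=1,2,3$. After any small constant shift, these three values still coincide at some $x$. By Proposition 1(a), almost every such shift gives a generic singular model. Its endpoints have minimax rate $\sqrt{\log n/n}$.

## 6. Conclusion

We determined the local minimax rate for weak shadow variable bounds at every generic model satisfying Assumption 1. When the measurement matrix loses rank, the root-$n$ rate extends to continuous covariates exactly when the numbers of labels and outcome levels differ by at least two. We do not claim that the smoothness thresholds in Assumption 1 are necessary, and our tuning parameters depend on the smoothness and on constants of the model.

## Appendix A. Proofs

We write $|S|$ for Lebesgue measure and $m=\min(k,M)$, and we often suppress $x$.

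### A.1. Auxiliary Results

Suppose a field $T$ has rank $\nu$ at a point $x^*$. After permuting rows and columns, its upper-left $\nu\times\nu$ block $T_{11}$ is invertible near $x^*$. Define

$$Z=T_{22}-T_{21}T_{11}^{-1}T_{12},\qquad N=\begin{pmatrix}-T_{11}^{-1}T_{12}\\ I\end{pmatrix},\qquad U^\top=(-T_{21}T_{11}^{-1},\ I).$$

Then $TN=\binom0Z$, $\ker T=N\ker Z$, and $\operatorname{rank}T=\nu+\operatorname{rank}Z$. Block elimination gives $\sigma(T)\ge c\min\{1,\sigma(Z)\}$ near $x^*$.

At $x^*$ we have $TN=0$ and $U^\top T=0$, so differentiating $Z=U^\top TN$ gives $\partial Z=U^\top(\partial T)N$. Transversality therefore says that the Schur complement $Z$ has surjective derivative along the face containing $x^*$.

**Lemma 1.** *Let $T^0$ be a transversal $j\times l$ field. For every $T$ sufficiently $C^1$-close to $T^0$, every cube $Q\subseteq[0,1]^d$ of side $h$, and every $u>0$,*

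$$|Q\cap\{\sigma(T)\le u\}|\le C(u/h)^{|j-l|+1}|Q|.$$

*Proof.* By transposition, assume $j\ge l$, and put $e=j-l+1$. The claim is trivial unless $u/h$ is small.

At each rank-deficient point of $T^0$, complete the entries of $Z$ by linear functions to a map $\Phi$ into $\mathbb R^d$ with invertible derivative. On a small convex neighborhood, $\Phi$ is bi-Lipschitz, uniformly over $T$ close to $T^0$. Finitely many such neighborhoods cover the rank-deficient set. Outside them, $\sigma(T)$ is bounded below.

Within one neighborhood, the image of $Q$ under $\Phi$ lies in a box of side $Ch$. If $\sigma(T)\le u$, then $\sigma(Z)\le Cu$, so some column of $Z$ lies within $Cu$ of the span of the others. This span has codimension at least $e$. By Fubini's theorem, the corresponding part of the box has volume at most $Cu^eh^{d-e}$. ∎

**Lemma 2.** *In a generic singular model there are an interior point $x_0$, a ball $\mathcal U$ around it, $C^s$ maps $Z:\mathcal U\to\mathbb R^\gamma$ and $v:\mathcal U\to\mathbb R^M$, a nonempty open cone $\mathcal C\subseteq\mathbb R^\gamma\setminus\{0\}$, and $c_0>0$ such that:*

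*(i) $Z(x_0)=0$, and $Z$ is part of a coordinate system on $\mathcal U$;*

*(ii) $\mathbf 1^\top v=0$ and $\|Pv\|\le C\|Z\|$;*

*(iii) whenever $Z(x)\in\mathcal C$ and $\tau\in[0,1]$,*

$$V(P_x,\beta_x+\tau P_xv_x)\le V(P_x,\beta_x)-c_0\tau.$$

*Proof.* We first find an interior point $x_0$ at which $P$ has rank $m-1$ and $\mathbf y^\top$ does not vanish on $\ker P$.

Start from any point $x^*$ of rank $\nu<m$. Form $Z$ and $N$ there, and put $z=\mathbf y^\top N$. Let $z_1=z(x^*)$ if this is nonzero, and otherwise let $z_1$ be any nonzero row. Choose a matrix $Z_1$, of the same size as $Z$, with rank $m-\nu-1$ and with $z_1$ outside its row space.

A map that vanishes at $x^*$ and has surjective derivative along its face takes all small values at interior points near $x^*$. This follows from the inverse function theorem on slices parallel to the face. We apply it in two cases.

- If $z(x^*)\ne0$, transversality of $P$ gives a nearby interior $x_0$ with $Z(x_0)=\varepsilon Z_1$.
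- If $z(x^*)=0$, then $\binom Zz$ is a Schur complement of $\bar P$ that vanishes at $x^*$. Transversality of $\bar P$ gives an interior $x_0$ with $(Z,z)(x_0)=\varepsilon(Z_1,z_1)$.

For small $\varepsilon>0$, the row $z(x_0)$ lies outside the row space of $Z(x_0)$ in both cases. So $x_0$ has the required properties.

Now replace one row of $P$ by the sum $\mathbf 1^\top$ of all its rows. This preserves the kernel and transversality. Form $Z,N,z$ anew at $x_0$, choosing a pivot block that uses this row. Then $Z$ has $\gamma$ entries, (i) holds, $\mathbf 1^\top N=0$, $\|PN\|\le C\|Z\|$, and $z(x_0)\ne0$.

Fix a small vector $u^*$ with $z(x_0)u^*<0$, and set $v=Nu^*$. This gives (ii). After shrinking $\mathcal U$, we also have $q+v\ge0$ and $\mathbf y^\top v\le-2c_0$ for some $c_0>0$.

Let $r^*$ be optimal in (1) at $x$. Then $r^*-q=Nu$ with $Zu=0$. Also $\|u\|\le2$, because $u$ is a subvector of $r^*-q$.

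If $k\ge M$, then $u$ is a scalar. We take $\mathcal C=\mathbb R^\gamma\setminus\{0\}$, which forces $u=0$. If $k<M$, then $Z$ is a row vector, and

$$|\mathbf y^\top(r^*-q)|=\Big|\Big(z(x)-\|z(x_0)\|\frac{Z(x)}{\|Z(x)\|}\Big)u\Big|.$$

This is at most $c_0$ when $\mathcal U$ is small and $\mathcal C$ is a narrow cone around $z(x_0)$.

In both cases, $\mathbf y^\top(q+v)\le V(P,\beta)-c_0$. The vector $(1-\tau)r^*+\tau(q+v)$ is feasible for the right-hand side $\beta+\tau Pv$, which proves (iii). ∎

**Lemma 3.** *Let $P$ be column stochastic with full rank. Let $\beta=Pq$, where $q\ge\kappa\mathbf 1$ and $\mathbf 1^\top q\le1$. Then (1) has an optimal dual solution in the column space of $P$, and every such solution satisfies $\|\lambda\|\le C/\sigma(P)$.*

*Proof.* Projection onto the column space changes neither $P^\top\lambda$ nor $\beta^\top\lambda$. At an optimum, the slack $\mathbf y-P^\top\lambda$ is nonnegative, and

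$$q^\top(\mathbf y-P^\top\lambda)=\mathbf y^\top q-V(P,\beta)\le M.$$

Each slack is thus at most $M/\kappa$, so $\sigma(P)\|\lambda\|\le\|P^\top\lambda\|\le C$. ∎

The last lemma records standard properties of partition regression.

**Lemma 4.** *Consider partition regression of a binary response on a subsample whose covariate subdensity is bounded above and away from zero. Suppose the regression function is bounded in $C^u$, the degree is $\lceil u\rceil-1$, and $nb^d\ge n^c$.*

*On a design event of probability $1-O(n^{-2})$, and conditionally on the design, the fits on different cells are independent, with pointwise bias $O(b^u)$ and variance $O(1/(nb^d))$. With probability $1-O(n^{-2})$, the uniform error is $O\big(b^u+\sqrt{\log n/(nb^d)}\big)$.*

*Proof.* By Bernstein's inequality and a union bound, with the stated probability every cell has $O(nb^d)$ observations and its Gram matrix of rescaled monomials has smallest eigenvalue at least $cnb^d$. Each fitted coefficient is then a weighted sum of responses with weights $O(1/(nb^d))$, which gives the variance bound. The fit reproduces polynomials, so Taylor's theorem gives the bias bound. Hoeffding's inequality for the coefficients gives the uniform bound. ∎

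### A.2. Proofs for Genericity Results

We use the following parametric transversality argument (Hirsch 1976, Chapter 3). Let $T(x,\Delta)$ be $d$ times continuously differentiable. Suppose that at each rank-deficient point, $U^\top(\partial T)N$ is onto when $x$ (along its face) and $\Delta$ vary jointly. Then $T(\cdot,\Delta)$ is transversal for almost every $\Delta$.

To see this, fix an open face and a deficient rank. The pairs $(x,\Delta)$ with that rank form a manifold of dimension at most $\dim\Delta+d-1$. Sard's theorem says that an $l$ times continuously differentiable map from dimension $d_1$ to dimension $d_2$ has a null set of critical values if $l>\max(0,d_1-d_2)$. Apply it to the projection onto $\Delta$. At a regular value, the effect on $U^\top(\partial T)N$ of each variation of $\Delta$ can be canceled by a variation of $x$. Hence variations of $x$ alone are onto.

#### A.2.1. Proof of Proposition 1

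(a) Each field in Definition 1 has one of two forms. The first is $PS$, where $S$ has full column rank and positive column sums. Its columns are coordinate vectors and possibly $q$. The second is $\bar PS$, where $S$ selects at least two columns.

Since $SN$ has full column rank, $\Delta SN$ ranges over all matrices with zero column sums. Variation of $\Delta$ is therefore onto unless the field has a nonzero left null vector of the form $\alpha_1\mathbf 1$ or $(\alpha_1\mathbf 1,\alpha_2)$, respectively. The first would give $\alpha_1\mathbf 1^\top S=0$. The second would give $\alpha_1+\alpha_2y=0$ for two distinct values of $y$. Both are impossible, so the argument above applies.

(b) Transversality at a point of rank $\nu<m$ requires $d\ge(k-\nu)(M-\nu)\ge\gamma$.

Conversely, let $d\ge\gamma$ and take a positive column-stochastic matrix $P^*$ of rank $m-1$. By the proof of (a), there are small matrices $\Delta_1,\dots,\Delta_\gamma$ with zero column sums for which the $U^\top\Delta_jN$ form a basis. Set

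$$P_x=P^*+\sum_{j=1}^\gamma(x_j-\tfrac12)\Delta_j.$$

Its Schur complement vanishes at the center of the cube with surjective derivative. Such a zero persists under $C^1$-small perturbations, so (a) yields a generic singular model. The same persistence, applied at the point in Lemma 2, proves the last assertion. ∎

#### A.2.2. Proof of Proposition 4

The joint measurement matrix is row equivalent to $T=\binom{P}{P'+\Delta}$, whose kernel lies in $\ker P$. Choose a basis of the left null space of $T$ that begins with a basis of $\{(u,0):u^\top P=0\}$. The second components of the remaining basis vectors are linearly independent.

Varying $\Delta$ produces arbitrary values in the rows of $U^\top(\partial T)N$ indexed by the remaining vectors, and zero in the initial rows. Varying $x$ produces arbitrary values in the initial rows, because $P$ is transversal. Joint variation is thus onto, and $T$ is transversal for almost every $\Delta$.

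The pair has $2M\ge M+2$ labels. For at least $M$ labels, the upper bound in Theorem 2 uses transversality only of the measurement matrix, so it gives the claim. ∎

### A.3. Proofs for Lower Bound Results

#### A.3.1. Proof of Theorem 1

We use the two-point method (Tsybakov 2009, Chapter 2). It suffices to construct $\eta^n\in\mathcal N_\delta$ such that

$$\theta_{\min}(\eta^n)\le\theta_{\min}(\eta^0)-2cr_n$$

and the two laws of the sample are within total variation distance $\alpha$. Part (a) then follows because the two errors of any test sum to at least $1-\alpha$. For part (b), the event $\{\hat L\le\theta_{\min}(\eta^n)\}$ has probability at least $1-\alpha$ under $\eta^n$, and hence at least $1-2\alpha$ under $\eta^0$.

By Pinsker's inequality, the total variation distance is at most $\sqrt{n\chi^2/2}$, where $\chi^2$ is the chi-square divergence for one observation. Below, $\varepsilon>0$ is a small constant depending on $\alpha$ and $\delta$.

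*The rate $n^{-1/2}$.* Move mass $\varepsilon/\sqrt n$ from $a(M)$ to $a(1)$. The endpoint falls by $(M-1)\varepsilon/\sqrt n$, and $n\chi^2\le C\varepsilon^2$.

*The singular cases.* Take the objects in Lemma 2. For a function $0\le\phi\le1$ that vanishes outside $\{x\in\mathcal U:Z(x)\in\mathcal C\}$, set $\eta^n=(P^0,a^0,q^0+\phi v)$. This leaves $A_x$ unchanged and changes $\beta$ by $\phi P^0v$. Since $\beta^0$ is bounded below, Lemma 2 gives

$$\chi^2\le C\int\phi^2\|Z\|^2,\qquad \theta_{\min}(\eta^0)-\theta_{\min}(\eta^n)\ge c_0\int\phi\,p.\tag{6}$$

Let $\zeta$ be a nonzero smooth function with values in $[0,1]$, supported in a ball inside $\mathcal C$ of radius less than $1/3$ around a unit vector. Let $\zeta_0$ be a smooth cutoff with values in $[0,1]$, supported in $\mathcal U$ and equal to one near $x_0$. Put $\phi_h(x)=\zeta_0(x)\zeta(Z(x)/h)$. For $h$ below some $h_0>0$, a change of coordinates and the chain rule give

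$$\int\phi_h\,p\asymp h^\gamma,\qquad\int\phi_h^2\|Z\|^2\le Ch^{\gamma+2},\qquad\|\phi_hv\|_{C^t}\le Ch^{-t}.$$

If $\gamma=1$, take $\phi=\varepsilon h^t\phi_h$ with $h=n^{-1/(2t+3)}$. Then $\|\phi v\|_{C^t}\le C\varepsilon$. By (6), $n\chi^2\le C\varepsilon^2nh^{2t+3}=C\varepsilon^2$, and the endpoint falls by at least $c\varepsilon h^{t+1}=c\varepsilon r_n$.

If $\gamma=2$, let $\mathcal H$ be the set of powers of $1/2$ in $[n^{-1/(2t+4)},h_0]$. It has order $\log n$ elements, and the corresponding functions $\phi_h$ have disjoint supports. Take

$$\phi=\frac{\varepsilon}{\sqrt{n\log n}}\sum_{h\in\mathcal H}h^{-2}\phi_h.$$

Summing a geometric series shows that $\|\phi\|_\infty$ and $\|\phi v\|_{C^t}$ are at most $C\varepsilon/\sqrt{\log n}$. By (6), each scale contributes at most $C\varepsilon^2/\log n$ to $n\chi^2$, and at least $c\varepsilon/\sqrt{n\log n}$ to the fall in the endpoint. Hence $n\chi^2\le C\varepsilon^2$, and the endpoint falls by at least $c\varepsilon\sqrt{\log n/n}$.

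In both cases, $\eta^n$ is a model in $\mathcal N_\delta$ when $\varepsilon$ is small, because $\mathbf 1^\top v=0$ and $q^0$ is bounded below. ∎

#### A.3.2. Proof of Proposition 2

Write $\sigma=\sigma(P_x)$ and $S=\{x\in\mathcal U:Z(x)\in\mathcal C\}$. For any $r\ge0$ and any optimal dual solution $\lambda$,

$$\mathbf y^\top r\ge\lambda^\top Pr\ge V(P,\beta)-\|\lambda\|_\infty\|Pr-\beta\|_1.\tag{7}$$

*Localization.* For $K\ge1/\kappa$, the box contains every $r\ge0$ with $\mathbf 1^\top r\le1$. Hence $0\le\theta(x)-B_K(x)\le M$. By (7) and Lemma 3, this gap vanishes when $\sigma\ge C/K$. Lemma 1 then bounds its mean by $CK^{-\gamma}$.

On $S$, Lemma 2 with $\tau=1$ shows that the gap is at least $c_0-CK\|Z\|$. This exceeds $c_0/2$ on a set of measure at least $cK^{-\gamma}$.

*Sensitivity.* For $\rho\le1/2$, every feasible $r$ satisfies $\|Pr-\beta\|_1\le C\rho$. By (7) and Lemma 3, the pointwise gap lies between zero and $C\min(1,\rho/\sigma)$. Integrating with Lemma 1 gives the upper bounds.

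For $x\in S$, put $\tau=\min(1,c\rho/\|Z\|)$, and let $r$ attain $V(P,\beta+\tau Pv)$. Then $\mathbf 1^\top r=\mathbf 1^\top q\ge\kappa$. The matrix

$$P'=P-\tau\,\frac{(Pv)\mathbf 1^\top}{\mathbf 1^\top r}$$

has unit column sums and satisfies $P'r=\beta$. For small $c$, it lies between $e^{-\rho}P$ and $e^\rho P$. The gap is therefore at least $c_0\tau$. Its integral over $S$ has order $\rho\log(1/\rho)$ if $\gamma=1$, and order $\rho$ otherwise. ∎

### A.4. Proofs for Estimation and Inference Results

#### A.4.1. Proof of Theorem 2

Let $g=\min(\gamma,3)$ if $\eta^0$ is singular, and $g=3$ otherwise. Write $\sigma=\sigma(P_x)$, which is bounded above. For small $\delta$, we have $|\{\sigma\le u\}|\le Cu^g$ uniformly over $\mathcal N_\delta$. This follows from Lemma 1 in the singular case, and because $\sigma$ is bounded below otherwise.

We show below that the first-stage errors are uniformly at most some $\epsilon=o(h)$, outside an event of probability $O(n^{-2})$. Because the estimator is clipped, this event contributes $O(n^{-2})$ to the risk. Off it,

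$$\{\sigma>2c_1h\}\subseteq G\subseteq\{\sigma>c_1h/2\}.$$

Summing over dyadic ranges of $\sigma$ bounds $\int_G\sigma^{-2}$ by $C/h$, $C\log n$, and $C$ for $g=1,2,3$, respectively. The same summation applies to $\sigma^{-1}$, and we obtain

$$|G^c|\le Ch^g,\qquad\int_G\sigma^{-2}\le Cnr_n^2,\qquad\int_G\sigma^{-1}\le C\log n.\tag{8}$$

**The case $k\ge M$.** Here $P$ has full column rank almost everywhere. Thus $\theta(x)$ agrees almost everywhere with $\mathbf y^\top(a_x+q_x)$, which is bounded in $C^t$, and we use this version.

*Step 1: First-stage error.* By Lemma 4, we may take $\epsilon^2\asymp b^{2s}+\log n/(nb^d)$. Since $d<s$, we have $b^d\gg r_n\log n$. Also, $nr_n^3\le1$ and $1/(nr_n)\le Ch^2$ for large $n$. It follows that

$$\epsilon^2=o\big(1/(nr_n)\big),\qquad\epsilon=o(h).\tag{9}$$

*Step 2: Trimming bias.* We claim that $\omega$ is bounded and

$$\Big|\int(\omega-1)\theta\,p\Big|\le Cr_n.\tag{10}$$

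When $\omega=1_G$, this follows from (8). Otherwise, Lemma 1 gives $|Q\setminus G|\le Cc_1|Q|\le|Q|/2$ for every cube $Q$ of side $h$. Consequently,

$$\int_{Q\cap G}\varphi^2p\ge c|Q|\sup_Q\varphi^2$$

for all polynomials $\varphi$ of degree less than $t$. Indeed, on the unit cube the polynomials with supremum norm one form a compact set, and each vanishes only on a null set. So for some fixed $c>0$, each satisfies $|\varphi|\ge c$ on at least three quarters of the cube.

Thus (4) has a unique solution. Taking $\varphi=\ell_Q$ in (4) gives $\sup_Q|\ell_Q|\le C|Q\setminus G|/|Q|$. Hence $\omega$ is bounded and $\int_Q|\omega-1|\le C|Q\setminus G|$.

By (4), $\int_Q(\omega-1)\varphi\,p=0$ when $\varphi$ is a Taylor polynomial of $\theta$ on $Q$. The left side of (10) is therefore at most $Ch^t|G^c|\le Ch^{t+1}\le Cr_n$.

*Step 3: Error from inversion.* Let $\lambda=(P^\top)^+\mathbf y$ and $E=\hat P-P$. On $G$, both matrices have full column rank and $\sigma(\hat P)\ge\sigma/2$. The identity

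$$\hat P^+-P^+=-\hat P^+EP^++(\hat P^\top\hat P)^{-1}E^\top(I-PP^+)$$

gives $\|\hat\lambda-\lambda\|\le C\epsilon/\sigma^2$. We also have $\|\hat\lambda\|\le C/\sigma$.

Given the first two folds, the variance of the estimator is at most $Cn^{-1}\int_G\sigma^{-2}\le Cr_n^2$. Since $\hat P^\top\hat\lambda=\mathbf y$ on $G$, its conditional mean is

$$\int\omega\,\theta\,p-\underbrace{\int\omega\,q^\top E^\top\lambda\,p}_{L}-\int\omega\,q^\top E^\top(\hat\lambda-\lambda)\,p.$$

By (10), the first term is within $Cr_n$ of $\theta_{\min}$. By (8) and (9), the last term is at most $C\epsilon^2nr_n^2=o(r_n)$ in absolute value.

To bound $L$, condition only on the first fold and on the second fold's design $(X_i,R_i,R_iY_i)$, within their good events. By Lemma 4, its mean is at most $Cb^s\int_G\sigma^{-1}\le Cr_n$ in absolute value. Independence across the cells $Q$ of side $b$ and the Cauchy–Schwarz inequality bound its variance by

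$$\frac C{nb^d}\sum_Q\Big(\int_{Q\cap G}\sigma^{-1}\Big)^2\le\frac Cn\int_G\sigma^{-2}\le Cr_n^2.$$

This proves the upper bound for $k\ge M$.

**The case $k<M$.** Lemma 4 and the projection step give, outside an event of probability $O(n^{-2})$,

$$\|\hat P-P\|+\|\hat a-a\|+\|\hat\beta-\beta\|\le\epsilon:=C(\log n/n)^{t/(2t+d)}$$

uniformly in $x$. Since $t>d$, we have $\epsilon=O(n^{-1/3-c})$ for some $c>0$. In particular, $\epsilon=o(h)$.

Fix $x\in G$, and let $(r,\lambda)$ be any optimal pair for the true program. Lemma 3 bounds both $\|\lambda\|$ and $\|\hat\lambda\|$ by $C/\sigma$. Hence $|\hat\psi|\le C/\sigma$, and by (8) each half-sample average has conditional variance at most $Cr_n^2$. It remains to control the bias.

*Step 1: A bias identity.* Put $\tilde r(y)=a(y)\hat r(y)/\hat a(y)$, and define the nonnegative slacks $e=\mathbf y-P^\top\lambda$ and $\hat e=\mathbf y-\hat P^\top\hat\lambda$. Complementary slackness gives $\tilde r^\top\hat e=0$. Using $\beta=Pr$, we obtain

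$$\begin{aligned}D(x):=\mathbb E[\hat\psi\mid X=x]-\theta(x)&=(\tilde r-r)^\top(\mathbf y-P^\top\hat\lambda)\\&=-r^\top\hat e+(\tilde r-r)^\top(\hat P-P)^\top\hat\lambda.\end{aligned}\tag{11}$$

Strong duality for both programs gives

$$0\le r^\top\hat e\le r^\top\hat e+\hat r^\top e=\lambda^\top(\beta-P\hat r)+\hat\lambda^\top(\hat\beta-\hat Pr).$$

Both residuals in parentheses are $O(\epsilon)$, because $r$ and $\hat r$ are bounded. Therefore $|D(x)|\le C\epsilon/\sigma$.

*Step 2: Away from changes of basis.* Let $\mu(x)$ be the smallest singular value among all the square submatrices listed in Definition 1. Lemma 1 gives $|\{\mu\le u\}|\le Cu$ uniformly over $\mathcal N_\delta$.

If $\mu(x)>C\epsilon$, the determinants of these submatrices have the same nonzero signs in the true and estimated programs. By Cramer's rule, all basic variables and reduced costs are signed ratios of these determinants. The estimated optimal basis $J$ is thus optimal for the true program, and we may take $r$ to be its basic solution. Then $r^\top\hat e=0$, and

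$$\|\tilde r-r\|\le C\epsilon+\|P_J^{-1}\|\,\|P\hat r-\beta\|\le C\epsilon/\mu.$$

By (11), $|D(x)|\le C\epsilon^2/(\sigma\mu)$.

*Step 3: Integration.* The two bounds give $|D|\le C(\epsilon/\sigma)\min(1,\epsilon/\mu)$ on $G$. Here $g\ge2$, so (8) and the Cauchy–Schwarz inequality give

$$\int_G|D|\,p\le C\epsilon\Big(\int_G\sigma^{-2}\Big)^{1/2}\Big(\int\min(1,\epsilon/\mu)^2\Big)^{1/2}\le C\epsilon^{3/2}\sqrt{\log n}=o(n^{-1/2}).\tag{12}$$

Trimming adds a bias of at most $Ch^g\le Cn^{-1/2}$. This proves the upper bound for $k<M$. Theorem 1(a) supplies the matching lower bound in all cases. ∎

#### A.4.2. Proof of Proposition 3

Here $g=3$, so $\int\sigma^{-2}<\infty$. At almost every $x$ we have $\mu(x)>0$. At such a point all basic variables and nonbasic reduced costs are nonzero, so the optimal basis is unique. Thus $\psi$ is well defined almost surely, with $|\psi|\le C/\sigma$ and $\mathbb E\psi=\theta_{\min}$. Complementary slackness gives $\mathbb E[\psi\mid X,Y,R=1]=Y$, so the variance of $\psi$ is positive.

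Fix $x$ with $\mu(x)>0$. For large $n$, on the good first-stage event, we have $x\in G$ and the estimated basis is the true one. Hence $\hat\psi\to\psi$ at $x$, uniformly over that event. Since $|\hat\psi-\psi|\le C/\sigma$, dominated convergence gives $\|\hat\psi-\psi\|_{L^2}\to0$ in probability.

The conditional bias is $o(n^{-1/2})$, by (12) and $h^3=n^{-3/4}$. Applying Chebyshev's inequality to each half, conditionally on the other, gives

$$\hat\theta=\frac1n\sum_{i=1}^n\psi(O_i)+o_p(n^{-1/2}).$$

Clipping is inactive with probability tending to one, because $1<\theta_{\min}<M$. The central limit theorem gives the stated limit. Finally, Markov's inequality gives $n^{-1}\sum_i\{\hat\psi(O_i)-\psi(O_i)\}^2\to_p0$, so the sample variance is consistent. ∎
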